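# The price of symmetric weights in monotone operator equilibrium networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight matrix of a monotone operator equilibrium network (monDEQ) contains a free skew-symmetric term. Without it, the model would be a Hopfield network with a convex energy. We ask how much this term adds to the functions the model can compute, and find that the answer depends on the activation. With ReLU or softplus, every monDEQ of width $n$ is computed exactly by a symmetric monDEQ of width $2n$. Our main result is that not one of these units can be saved: for $n\ge 73$ and input injection of rank $n$, almost every monDEQ requires exactly $2n$ symmetric units, even to compute a single output. For ReLU the conversion squares the condition number, which is unavoidable for convolutions of fixed kernel size, however many channels are used. With tanh or sigmoid, almost no monDEQ is computed by a symmetric one of any width, and we characterize the exceptions.

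## 1 Introduction

Equilibrium models define their hidden layer as the solution of an equation [1]. The monotone operator equilibrium network (monDEQ) of Winston and Kolter [2] solves

$$z^\star=\sigma(Wz^\star+Ux+b),\qquad W=(1-m)I-A^TA+B-B^T, \tag{1}$$

where the form of $W$ ensures that there is exactly one solution. The term $B-B^T$ separates this model from a much older one. When $B=0$, the equilibrium minimizes a strongly convex energy, and (1) is a convex Hopfield network [3]. Such networks can be run by energy descent and trained by equilibrium propagation [4].

General equilibrium models are usually distinguished from energy-based ones by observing that a map with an asymmetric Jacobian is not a gradient [5]. However, this observation concerns the layer equation. It does not say whether a wider symmetric network could compute the same function, or how much wider it would have to be.

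In this paper, we answer this question for the four activations discussed in [2]. For ReLU and softplus, giving each unit a partner with the opposite preactivation turns any monDEQ into a symmetric one. We then prove that this doubling is exactly optimal for almost all large fully connected networks with at least as many inputs as units. The lower bound holds against all symmetric networks, whose units need bear no resemblance to the original ones. For convolutional ReLU networks, we show that symmetry also has a quadratic cost in the condition number.

Finally, we show that tanh and sigmoid behave differently. For these activations, repeating units is essentially the only way to make a network symmetric, and it succeeds only on a set of weights of measure zero.

## 2 Related work

**Energy-based and asymmetric networks.** Symmetric networks approximate feedforward ones in a limit of weak feedback [6], and a similar limit makes resistive networks universal approximators [7]. Every continuous piecewise affine function is a linear image of the solution of a parametric convex program [8]. Energy-based learning has been extended by giving each neuron two states [9], and to non-conservative dynamics [10]. These works do not determine the width needed to symmetrize a recurrent network exactly, and we know of no earlier lower bound for it.

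**Variational principles for monotone operators.** It is classical that asymmetric monotone problems can be recast as minimization. Examples include the quadratic program associated with a linear complementarity problem [11], self-dual principles of Brezis–Ekeland type [12], and the doubling of Cherkaev and Gibiansky for linear media [13]. The energy in Theorem 1 belongs to this family. For ReLU, minimizing it over the added units gives Fukushima's regularized gap function [14]. What we add is that the doubled problem is again a monDEQ with the same activation, and that its size is optimal. Units with opposite preactivations also appear in the concatenated ReLU [15].

**Lower bounds and identifiability.** Our width bound follows the pattern of gate elimination in circuit complexity [16], using a skew-symmetric form to detect asymmetry. The convolutional bound adapts the decay estimate of Demko, Moss and Smith [17]. That a tanh network is essentially determined by its function was proved by Sussmann for one hidden layer [18], and by Fefferman [19] and Vlačić and Bölcskei [20] for deep feedforward networks. We need a version that allows cycles, and obtain it from Ax's transcendence theorem [21].

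## 3 An energy view of monotone operator networks

This section constructs the symmetric network and shows that it supports both the forward and the backward pass. All proofs are in Appendix B.

### 3.1 Preliminaries

**Monotone networks.** An *activation* is a nondecreasing 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$, or equivalently the proximal map of a closed proper convex function $f$. For $x\in\mathbb R^d$ we write

$$M=I-W,\qquad q=Ux+b,\qquad a=Wz^\star+q,$$

and call $a$ the preactivation. Matrix inequalities refer to symmetric parts.

A monDEQ of width $n$ is a layer $z^\star=\sigma(Wz^\star+q)$ with $W\in\mathbb R^{n\times n}$ and $M\succeq mI$ for some $m>0$. This is equivalent to the parameterization in (1), and the equilibrium exists and is unique [2]. If also $\|M\|_2\le L$, we call $\kappa=L/m$ a *condition number* of the network.

**Symmetric networks.** A monDEQ is *symmetric* if $W=W^T$. Its equilibrium then minimizes

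$$\tfrac12 z^TMz-q^Tz+\sum_i f(z_i).$$

A network *computes* a function if that function equals an affine function of $(z^\star(x),x)$ for all $x$. Our lower bounds thus allow a skip connection from input to output. Our constructions do not use one.

### 3.2 Removing the skew-symmetric term

Each activation has a partner $\sigma^\circ(t)=t+\sigma(-t)$, which is also an activation. ReLU and softplus are their own partners.

**Theorem 1.** *Given a monDEQ of width $n$, let $G=[\,M\ \ {-I}\,]$ and*

$$\tilde W=I-\begin{bmatrix}0&I\\ I&0\end{bmatrix}-\frac1m G^TG,\qquad \tilde U=\frac1mG^TU,\qquad \tilde b=\frac1mG^Tb .$$

*Use $\sigma$ on the first $n$ units and $\sigma^\circ$ on the last $n$. The result is a symmetric monDEQ with equilibrium $(z^\star,y^\star)$, where $y^\star=Mz^\star-q$. In particular, every ReLU or softplus monDEQ of width $n$ is computed by a symmetric monDEQ of width $2n$ with the same activation.*

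For ReLU, the energy of this network is, up to a term depending only on $q$,

$$z^Ty+\frac1{2m}\|Mz-y-q\|_2^2,\qquad z,y\ge0 .$$

The first term penalizes a unit and its partner for being active together, and the second enforces the linear part of the layer. Monotonicity of $M$ makes the sum convex.

### 3.3 Computing the symmetric fixed point

Plain forward iteration of a monDEQ need not converge [2]. For ReLU, a rescaled version of the symmetric network is a contraction.

**Proposition 1.** *Given a ReLU monDEQ, the ReLU network with weight matrix and injected input*

$$\hat W=\begin{bmatrix}I-M^TM/L^2&(M-mI)^T/L\\ (M-mI)/L&0\end{bmatrix},\qquad \hat q=\begin{bmatrix}M^Tq/L^2\\-q/L\end{bmatrix}$$

*has equilibrium $(z^\star,y^\star/L)$, and $\|\hat W\|_2\le\sqrt{1-\kappa^{-2}}$. It is therefore a symmetric monDEQ with condition number at most $4\kappa^2$.*

### 3.4 Backpropagation through the energy

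The backward pass of [2] solves a second splitting problem. In the symmetric network, the nudging step of equilibrium propagation [4] returns the same gradient.

**Proposition 2.** *Let $\sigma$ be ReLU, let $\ell$ be a differentiable loss, and suppose no entry of $a$ is zero. In the network of Theorem 1, subtract $\beta\nabla\ell(z^\star)$ from the biases of the first $n$ units, and let $(z^\beta,y^\beta)$ be the new equilibrium. For all sufficiently small $\beta\ne0$,*

$$\nabla_q\,\ell(z^\star)=-\frac{Mz^\beta-y^\beta-q}{m\beta}.$$

## 4 The cost of symmetry in example networks

We now show that the costs in Section 3 are necessary, treating width, conditioning and the activation in turn.

### 4.1 Fully connected networks

Counting parameters does not show that doubling is needed. A symmetric network with $n$ units and $n$ inputs already has more than the $n^2+n$ parameters in $W$ and an output vector $c$. Nevertheless, Theorem 1 is exactly optimal.

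**Theorem 2.** *Consider a ReLU or softplus monDEQ of width $n$ with $\operatorname{rank}U=n$, and let $c\in\mathbb R^n$. Suppose the entries of $W$ and $c$ are algebraically independent over $\mathbb Q$, as they are for almost every choice. If a symmetric monDEQ of width $N$ with the same activation computes $c^Tz^\star(x)$, then $N\ge 2n-2$. If $n\ge73$, then $N\ge 2n$.*

The fully connected MNIST model of [2] has $n=87$ and $d=784$. For almost all values of its weights, the smallest symmetric network computing even one of its logits on $\mathbb R^{784}$ has exactly 174 units.

We have not optimized the threshold 73, but some threshold is needed. When $n=2$ and $W_{12}W_{21}>0$, rescaling one ReLU unit makes $W$ symmetric.

The proof examines the $2n$ input directions at which all but one of the original units sit at the ReLU kink. Restricting to a neighborhood of such an input removes one unit from the original network. We show that for $n\ge3$ one of these restrictions removes at least two units from the symmetric network. For large $n$, either some restriction removes three, or the symmetric network contains two separate units for each original one.

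### 4.2 Convolutional networks

Following [2], we use circular convolutions on $s\times s$ images. A convolutional network has fixed finite kernels for $W$, $U$ and the readout, and its constants $m$ and $L$ must be valid for all $s$. A kernel has *radius* $k$ if it fits in a centered $(2k+1)\times(2k+1)$ window.

The formulas of Section 3 preserve this structure, doubling the number of channels and at most doubling the radius of $W$. Further channels cannot prevent the squaring of the condition number.

**Theorem 3.** *For every $\kappa>1$ there is a single-channel ReLU monDEQ with a $3\times3$ kernel and condition number $\kappa$ with the following property. Suppose a symmetric convolutional monDEQ, with any number of channels and any activations, computes its equilibrium on all image sizes. If the symmetric weight kernel has radius $k\ge2$, then its condition number is at least $(2\kappa/k)^2$.*

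At $k=2$, Proposition 1 is therefore optimal to within a factor of 4. The standard primal–dual rewriting of a quadratic shows that the exchange also runs in reverse.

**Proposition 3.** *A symmetric ReLU monDEQ with $M=mI+A^TA$ and condition number $\kappa$ is computed by the ReLU monDEQ of width $3n$ with*

$$I-\hat W=\sqrt m\,I+\begin{bmatrix}0&A^T&-A^T\\-A&0&0\\A&0&0\end{bmatrix},\qquad \hat q=\begin{bmatrix}q/\sqrt m\\0\\0\end{bmatrix},$$

*which has condition number at most $\sqrt{2\kappa-1}$.*

### 4.3 Tanh and sigmoid networks

For tanh, Theorem 1 requires a second activation, $t-\tanh t$. No number of additional tanh units can replace it.

**Theorem 4.** *Consider a tanh or sigmoid monDEQ in which the rows of $U$ are nonzero and pairwise distinct up to sign, and let $c$ have no zero entry. Then $c^Tz^\star(x)$ is computed by a symmetric monDEQ of some width with the same activation if and only if there are positive integers $p_1,\dots,p_n$ with*

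$$p_iW_{ij}=p_jW_{ji}\quad\text{for all } i,j. \tag{2}$$

Condition (2) fails for almost every $W$ once $n\ge2$, and it fails whenever some $W_{ij}W_{ji}<0$. The theorem applies even with a single input. Thus two tanh units with skew-symmetric coupling compute a function $\mathbb R\to\mathbb R$ that no convex tanh Hopfield network computes.

## 5 Conclusion

For ReLU and softplus, monDEQs and convex Hopfield networks compute the same functions, and the skew-symmetric term is worth exactly a factor of two in width for generic large layers with full-rank injection. For convolutional ReLU layers it is also worth a square root in conditioning. For tanh and sigmoid it enlarges the class of functions.

Our lower bounds concern exact computation. We leave open the width needed for approximation with unbounded weights, and the exact ReLU cost when the input dimension is smaller than the width.

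## A Background

### A.1 ReLU equilibria and complementarity

For $M\succ0$, let $z_M(q)$ be the solution of $z=[(I-M)z+q]_+$. Call $(z,y)\in\mathbb R^{2n}$ *admissible* if $z,y\ge0$ and $z_iy_i=0$ for all $i$. This is equivalent to $z=[z-y]_+$. Hence the *state*

$$\xi_M(q)=\big(z_M(q),\,Mz_M(q)-q\big)$$

is the unique admissible solution of $Mz-y=q$. It is Lipschitz and positively homogeneous in $q$ [11].

Unit $i$ is *active* if $z_i>0$, and *critical* if $z_i=y_i=0$. Locally, only the critical units are nonlinear.

**Lemma 1.** *Let $\alpha$ and $\delta$ be the sets of active and critical units at $q$, and put*

$$M'=M_{\delta\delta}-M_{\delta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\delta},\qquad c'=c_\delta-(M_{\alpha\alpha}^{-1}M_{\alpha\delta})^Tc_\alpha .$$

*Then $M'\succ0$, and $M'$ is symmetric if $M$ is. For all small $u$,*

$$c^Tz_M(q+u)=c^Tz_M(q)+c'^Tz_{M'}\big(u_\delta-M_{\delta\alpha}M_{\alpha\alpha}^{-1}u_\alpha\big)+c_\alpha^TM_{\alpha\alpha}^{-1}u_\alpha .$$

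*Proof.* We have $v^TM'v=\bar v^TM\bar v$, where $\bar v$ equals $v$ on $\delta$, equals $-M_{\alpha\alpha}^{-1}M_{\alpha\delta}v$ on $\alpha$, and vanishes elsewhere. So $M'\succ0$, and the claim about symmetry is clear.

Near $q$, continuity gives $y_\alpha=0$ and $z_i=0$ for $i\notin\alpha\cup\delta$. The change in $z_\alpha$ is therefore $M_{\alpha\alpha}^{-1}(u_\alpha-M_{\alpha\delta}z_\delta)$. Substituting this in the rows indexed by $\delta$ gives

$$M'z_\delta-y_\delta=u_\delta-M_{\delta\alpha}M_{\alpha\alpha}^{-1}u_\alpha .$$

Since $(z_\delta,y_\delta)$ is admissible, the formula follows. ∎

### A.2 Two independence theorems

**Ax's theorem** [21, Theorem 3]. Let $u_1,\dots,u_l$ be real-analytic functions on $\mathbb R^d$ that are linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb R(u_1,\dots,u_l,e^{u_1},\dots,e^{u_l})$ has transcendence degree at least $l+\operatorname{rank}(\partial u_i/\partial x_j)$ over $\mathbb R$.

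**Sussmann's lemma** [18]. Let $\varphi_1,\dots,\varphi_k$ be nonconstant affine functions on $\mathbb R^l$, pairwise distinct up to sign. Then $1,\tanh\varphi_1,\dots,\tanh\varphi_k$ are linearly independent.

## B Proofs

### B.1 Proof of Theorem 1

The matrix $\tilde W$ is symmetric. For $\xi=(z,y)$,

$$\begin{aligned} m\,\xi^T(I-\tilde W)\xi&=\|Mz-y\|^2+2m\,z^Ty\\ &=\|y-(M-mI)z\|^2+2m\,z^TMz-m^2\|z\|^2\\ &\ge\|y-(M-mI)z\|^2+m^2\|z\|^2 .\end{aligned}$$

This is positive for $\xi\neq0$, so the new network is a monDEQ.

Let $\xi^\star=(z^\star,y^\star)$. Then $G\xi^\star=q$ and $z^\star-y^\star=a$, so

$$\tilde W\xi^\star+\tfrac1mG^Tq=(z^\star-y^\star,\;y^\star-z^\star)=(a,-a).$$

Since $\sigma(a)=z^\star$ and $\sigma^\circ(-a)=\sigma(a)-a=y^\star$, the point $\xi^\star$ is the equilibrium. ∎

### B.2 Proof of Proposition 1

Using $Mz^\star-y^\star=q$, the preactivation at $(z^\star,y^\star/L)$ is

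$$\big(z^\star-my^\star/L^2,\ (y^\star-mz^\star)/L\big).$$

Since $(z^\star,y^\star)$ is admissible, its positive part is $(z^\star,y^\star/L)$.

For the norm bound, rescale $M$ and $m$ so that $L=1$. Put $K=M-mI$ and $\theta=\sqrt{1-m^2}$. From $K^TK+m^2I\preceq M^TM\preceq I$ we get

$$\|K\|_2\le\theta,\qquad 0\preceq I-M^TM\preceq\theta^2I-K^TK .$$

If $\theta=0$ then $\hat W=0$. Otherwise consider the quadratic form of $\hat W$, namely $Q=z^T(I-M^TM)z+2y^TKz$. It is at least $-\theta(\|z\|^2+\|y\|^2)$. Using $2y^TKz\le\theta\|y\|^2+\|Kz\|^2/\theta$, we also have

$$Q\le\theta^2\|z\|^2+(\theta^{-1}-1)\|Kz\|^2+\theta\|y\|^2\le\theta(\|z\|^2+\|y\|^2).$$

So $\|\hat W\|_2\le\theta$, and the condition number is at most $(1+\theta)/(1-\theta)=(1+\theta)^2\kappa^2\le4\kappa^2$. ∎

### B.3 Proof of Proposition 2

Let $\alpha=\{i:a_i>0\}$, let $\gamma$ be its complement, and write $v=\nabla\ell(z^\star)$ and $e=Mz^\beta-y^\beta-q$. The preactivations $(a,-a)$ keep their signs for small $\beta$. Thus $z^\beta_\gamma=0$ and $y^\beta_\alpha=0$, and the equations of the active units read

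$$(M^Te)_\alpha=-m\beta v_\alpha,\qquad e_\gamma=0 .$$

Hence $-e/(m\beta)$ equals $M_{\alpha\alpha}^{-T}v_\alpha$ on $\alpha$ and zero on $\gamma$. This is the required gradient, because near $q$ we have $z^\star_\alpha=M_{\alpha\alpha}^{-1}q_\alpha$ and $z^\star_\gamma=0$. ∎

### B.4 Proof of Theorem 2

**Reduction to homogeneous ReLU networks.** Call a pair $(M,c)$ *generic* if $M\succ0$ and the entries of $M$ and $c$ are algebraically independent over $\mathbb Q$. A *representation* of width $N$ is an identity

$$\phi(q):=c^Tz_M(q)=\tilde c^Tz_S(Vq)+h^Tq\qquad\text{for all }q\in\mathbb R^n, \tag{3}$$

where $S\in\mathbb R^{N\times N}$ is symmetric and positive definite. Let $s_n$ be the least width of a representation of any generic pair of size $n$, with $s_0=0$.

For ReLU or softplus, $\epsilon=z^\star-[Wz^\star+q]_+$ is bounded independently of $x$, and $z^\star=z_M(q+W\epsilon)+\epsilon$. Hence $z^\star(\lambda x)/\lambda\to z_M(Ux)$ as $\lambda\to\infty$. Take this limit in both networks of the theorem, and compose with a right inverse of $U$. This gives a representation of width $N$, so it suffices to bound $s_n$.

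**Rays.** Fix a generic pair and a representation of width $N=s_n$. Let $g_1,\dots,g_{2n}$ be the columns of $G=[\,M\ \ {-I}\,]$. We call their indices *rays*. Rays $i$ and $n+i$ are *opposite*, and $\bar r$ denotes the ray opposite to $r$. Note that $\xi_M(g_r)$ is the coordinate vector $e_r$.

By genericity, any $n$ columns of $G$ are linearly independent, and so are any $n+1$ columns of

$$\hat G=\begin{bmatrix}M&-I\\ c^T&0\end{bmatrix}.$$

Let $v_r=\xi_S(Vg_r)\in\mathbb R^{2N}$ be the state of the symmetric network on ray $r$. Collect the two halves of these vectors as the columns of nonnegative matrices $Z,Y\in\mathbb R^{N\times2n}$, so that

$$SZ-Y=VG. \tag{4}$$

Ray $r$ *uses* unit $j$ if $Z_{jr}>0$ or $Y_{jr}>0$. At most one of these holds, so the number of units used is the support size $|v_r|$. Rays $r$ and $s$ *conflict at* $j$ if $Z_{jr}Y_{js}>0$ or $Y_{jr}Z_{js}>0$. Finally, define the skew-symmetric matrix

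$$\Omega=Z^TY-Y^TZ .$$

Apply Lemma 1 to both sides of (3) at $g_r$, where $r\in\{i,n+i\}$, using perturbations with $u_i=0$. The left side has $n-1$ critical units and the right side has $N-|v_r|$. The resulting identity extends to all such $u$ by homogeneity, so it is a representation of $(M',c')$. This pair is generic, since it arises from $(M_{\delta\delta},c_\delta)$ by adding rational functions of the other entries. Therefore

$$s_n\ge s_{n-1}+|v_r|\qquad\text{for every ray } r. \tag{5}$$

**Lemma 2.**

*(a) Opposite rays conflict at some unit.*

*(b) If $r\ne s$, the support of $v_s$ is not contained in that of $v_r$.*

*(c) Any $n$ of the vectors $v_r$ are linearly independent.*

*(d) $\xi^T\Omega\eta=0$ for all $\xi,\eta\in\ker G$.*

*Proof.* Suppose $v_r+\tau v_s$ is admissible, and put $q=g_r+\tau g_s$. By (4), $v_r+\tau v_s=\xi_S(Vq)$. So (3) gives $\phi(q)=\phi(g_r)+\tau\phi(g_s)$, which means that

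$$\xi_M(q)-e_r-\tau e_s\in\ker\hat G .$$

The support of $\xi_M(q)$ has at most $n$ elements, and it contains $r$ when $|\tau|$ is small. The displayed vector then has at most $n+1$ nonzero entries, so it vanishes. Thus, for small $|\tau|$, admissibility of $v_r+\tau v_s$ implies admissibility of $e_r+\tau e_s$. Taking $s=\bar r$ and $\tau>0$ proves (a). Taking $\tau<0$ proves (b).

For (c), by (4) it suffices to show that $V$ is injective. If $Vu=0$, then $\phi$ has derivative $h^Tu$ in direction $u$ everywhere. On the open negative orthant $\phi=0$, so $h^Tu=0$. On the open cone spanned by $Me_i$ and the vectors $-e_j$ with $j\ne i$, we have $\phi(q)=c_iq_i/M_{ii}$. Hence $u_i=0$ for each $i$.

For (d), equation (4) gives $Y=SZ$ on $\ker G$, so $\xi^T\Omega\eta=(Z\xi)^T(S-S^T)Z\eta=0$. ∎

**Lemma 3.** *If $n\ge3$, some ray uses at least two units.*

*Proof.* Suppose not. By Lemma 2(a), opposite rays use the same unit, one through $Z$ and the other through $Y$. By (b), no other ray uses that unit. Hence

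$$\Omega=\begin{bmatrix}0&\Lambda\\-\Lambda&0\end{bmatrix}$$

with $\Lambda$ diagonal and invertible. Since $\ker G=\{(u,Mu):u\in\mathbb R^n\}$, part (d) says that $\Lambda M$ is symmetric. This forces $M_{12}M_{23}M_{31}=M_{21}M_{32}M_{13}$, contradicting genericity. ∎

**Lemma 4.** *If $n\ge72$ and every ray uses at most two units, then $N\ge2n$.*

*Proof.* **Step 1: $\Omega$ has rank at most 8.** Write $\operatorname{rank}\Omega=2\rho$. The entries of $Z$ and $Y$ generate a field $\mathbb F$ of transcendence degree at most $4n$ over $\mathbb Q$, since at most $4n$ of them are nonzero.

Let $\mathcal X$ be the set of complex $n\times n$ matrices whose graphs are isotropic for $\Omega$, meaning that the bilinear form $\Omega$ vanishes on them. This is an algebraic set defined over $\mathbb F$, and it contains $M$ by Lemma 2(d). The entries of $M$ have transcendence degree at least $n^2-4n$ over $\mathbb F$, so $\dim\mathcal X\ge n^2-4n$.

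Every isotropic subspace of $\mathbb C^{2n}$ lies in a maximal one, which has dimension $2n-\rho$. The maximal ones form the Lagrangian Grassmannian of $\mathbb C^{2n}/\ker\Omega$, of dimension $\rho(\rho+1)/2$. The $n$-dimensional subspaces of each form a Grassmannian of dimension $n(n-\rho)$. Hence

$$n^2-4n\le\frac{\rho(\rho+1)}2+n(n-\rho),\qquad\text{that is,}\qquad\sum_{j=1}^{\rho}(n-j)\le4n .$$

The terms of the sum are nonnegative, and the first five add up to $5n-15>4n$. So $\rho\le4$.

**Step 2: rays that avoid a small set of units come in isolated pairs.** Choose rows of $\Omega$ that form a basis of its row space. Let $H$ be the set of units used by the corresponding rays, so $|H|\le16$.

Suppose ray $r$ uses no unit of $H$. Then column $r$ of $\Omega$ vanishes in the chosen rows, and hence vanishes entirely. For every $s$ we therefore have

$$\sum_jZ_{jr}Y_{js}=\sum_jY_{jr}Z_{js}.$$

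If $s$ conflicts with $r$, both sums are positive. So there are units $j\ne k$ such that $v_r$ is supported exactly on the coordinates $z_j,y_k$, and $v_s$ exactly on $y_j,z_k$.

By Lemma 2(a) this applies to $s=\bar r$, so $\bar r$ also avoids $H$. A third ray using $j$ or $k$ would conflict with $r$ or with $\bar r$. It would then have the same support as $v_{\bar r}$ or $v_r$, contradicting (b). Thus $r$ and $\bar r$ share two units that no other ray uses.

Let $R$ be the set of rays that use a unit of $H$. We have shown that $R$ consists of opposite pairs, say $t$ of them, and that $\Omega$ vanishes outside $R\times R$. It remains to prove that $t=0$.

**Step 3: $t\le36$.** Each ray of $R$ uses at most one unit outside $H$. Let $H'$ be the set of units outside $H$ at which two rays of $R$ conflict.

The submatrix $\Omega_{RR}$ is a sum of one term of rank at most two for each unit of $H\cup H'$. The terms from $H'$ have rank exactly two and occupy disjoint sets of rows and columns. Hence $2|H'|\le8+2|H|$, which gives $|H\cup H'|\le36$.

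Let $J$ consist of $R$ and one ray from each remaining opposite pair, so that $|J|=n+t$. Rays of $J$ conflict only at units of $H\cup H'$. For every other unit $j$, row $j$ of $Z$ or row $j$ of $Y$ therefore vanishes on $J$.

Suppose $t>36$. Then some nonzero $\xi$ supported on $J$ satisfies $G\xi=0$ and $(Z\xi)_j=0$ for all $j\in H\cup H'$. By (4),

$$0=(Z\xi)^T(Y\xi)=(Z\xi)^TS(Z\xi).$$

So $Z\xi=0$ and $Y\xi=0$, and the vectors $v_r$ with $r\in J$ are linearly dependent.

Let $C\subseteq J$ index a minimal dependent subfamily. Any coordinate that is nonzero in one of its vectors is nonzero in at least two. By Step 2, this forces $C\subseteq R$. The subfamily then involves at most 32 coordinates belonging to $H$ and at most $|C|/2$ others. Its rank is $|C|-1$, so

$$|C|-1\le32+|C|/2 .$$

Thus $|C|\le66\le n$, contradicting Lemma 2(c).

**Step 4: $t=0$.** Now $|R|\le72\le n$, so the columns of $G$ outside $R$ span $\mathbb R^n$. Every vector in $\mathbb R^R$ is therefore the restriction of a vector in $\ker G$. Since $\Omega$ vanishes outside $R\times R$, Lemma 2(d) gives $\Omega=0$. The basis chosen in Step 2 is then empty, and so are $H$ and $R$. Each of the $n$ opposite pairs has two units of its own. ∎

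**Conclusion of the proof.** Inequality (5) and Lemma 2(a) give $s_1\ge1$ and $s_2\ge2$. With Lemma 3 we get $s_n\ge s_{n-1}+2$ for $n\ge3$, so $s_n\ge2n-2$ for all $n$. For $n\ge72$, inequality (5) and Lemma 4 give

$$s_n\ge\min\{s_{n-1}+3,\;2n\}.$$

From $s_{71}\ge140$ we obtain $s_{72}\ge143$ and $s_{73}\ge146$. By induction, $s_n\ge2n$ for all $n\ge73$. ∎

### B.5 Proof of Theorem 3

**The example.** Put $m=(\kappa^2-1)^{-1/2}$ and $L=\sqrt{1+m^2}$, so that $L/m=\kappa$. Take $U=I$ and $b=0$, and let $M$ act along each row of the image by

$$(Mz)_j=mz_j+\tfrac12(z_{j+1}-z_{j-1}).$$

Then $M\succeq mI$ and $\|M\|_2\le L$. At the all-ones input, every unit is active with value $1/m$. Adding a sufficiently small $\varepsilon>0$ to one pixel therefore changes the equilibrium by $\varepsilon M^{-1}e_0$. Let

$$\mu=L-m=\sqrt{\frac{\kappa-1}{\kappa+1}} .$$

On an infinite row, substitution shows that $Mz=e_0$ is solved by $z_j=\mu^j/L$ for $j\ge0$ and $z_j=(-\mu)^{|j|}/L$ for $j\le0$. The circular solution is the periodization of this sequence. Thus the response at offset $j\ge0$, divided by $\varepsilon$, tends to $\mu^j/L$ as $s\to\infty$.

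**Decay in symmetric networks.** Suppose $\tilde mI\preceq I-\tilde W\preceq\tilde LI$ with $\tilde W$ symmetric, and let $\tilde\kappa=\tilde L/\tilde m$. By increasing $\tilde L$ an arbitrarily small amount, we may assume $\tilde\kappa>1$. Write $I-\tilde W=\tau I-E$ with $\tau=(\tilde L+\tilde m)/2$. Then

$$\|E\|_2\le\tau\theta,\qquad \theta=\frac{\tilde\kappa-1}{\tilde\kappa+1}.$$

The difference between the equilibria at two inputs satisfies $\Delta z=J(\tilde W\Delta z+\Delta q)$. Here $J$ is a diagonal matrix of difference quotients of the activations, with entries in $[0,1]$. Let $\Gamma$ be diagonal, with $\Gamma_{ii}=(\tau+J_{ii}^{-1}-1)^{-1/2}$ when $J_{ii}>0$ and $\Gamma_{ii}=0$ otherwise. Then $\|\Gamma\|_2^2\le1/\tau$ and $\Delta z=\Gamma^2(E\Delta z+\Delta q)$, so

$$\Delta z=\Gamma(I-\theta X)^{-1}\Gamma\,\Delta q,\qquad X=\Gamma E\Gamma/\theta .$$

The matrix $X$ is symmetric, has norm at most one, and couples only pixels within distance $k$. The generating function of the Chebyshev polynomials $T_i$ gives

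$$(I-\theta X)^{-1}=\frac{1}{\sqrt{1-\theta^2}}\Big(I+2\sum_{i\ge1}\nu^iT_i(X)\Big),\qquad\nu=\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1}.$$

Each $T_i(X)$ has norm at most one and couples only pixels within distance $ik$. The input and readout kernels are fixed. So the output response at offset $0\le j\le s/2$ is at most $C\varepsilon\nu^{j/k}$, with $C$ independent of $s$, $j$ and $\varepsilon$.

**Comparison.** Letting $s\to\infty$ and then $j\to\infty$ gives $\nu\ge\mu^k$. Equivalently,

$$\tilde\kappa^{-1/2}\le\tanh\big(\tfrac k2\operatorname{artanh}\kappa^{-1}\big).$$

Since $k/2\ge1$ and $\tanh$ is concave on $[0,\infty)$, the right side is at most $k/(2\kappa)$. ∎

### B.6 Proof of Proposition 3

Let $u_\pm=[\pm Az^\star]_+/\sqrt m$ and $\hat z=(z^\star,u_+,u_-)$. Then

$$(I-\hat W)\hat z-\hat q=\big(y^\star/\sqrt m,\ \sqrt m\,u_-,\ \sqrt m\,u_+\big).$$

This vector forms an admissible pair with $\hat z$, so $\hat z$ is the equilibrium. The matrix $I-\hat W$ is $\sqrt m\,I$ plus a skew-symmetric matrix of norm $\sqrt2\|A\|_2$. Its norm is therefore $(m+2\|A\|_2^2)^{1/2}\le(2L-m)^{1/2}$, and dividing by $\sqrt m$ gives the bound. ∎

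### B.7 Proof of Theorem 4

We first show that the units of a tanh monDEQ satisfy only the obvious linear relations.

**Lemma 5.** *In a tanh monDEQ, choose units whose preactivations are nonconstant functions of $x$, pairwise distinct up to sign. Their outputs, together with $1,x_1,\dots,x_d$, are linearly independent.*

*Proof.* The matrix $I-JW$ is invertible for every diagonal $0\preceq J\preceq I$ [2, proof of Theorem 2]. By the implicit function theorem and uniqueness of the equilibrium, all preactivations $a_j$ are real-analytic on $\mathbb R^d$.

Modulo constants, the functions $x_1,\dots,x_d,2a_1,\dots,2a_n$ generate a free abelian group. Let $u_1,\dots,u_l$ be integer combinations of them that form a basis, and put $E_i=e^{u_i}$. Then

$$2a_j=k_j^Tu+\gamma_j\qquad\text{for some }k_j\in\mathbb Z^l,\ \gamma_j\in\mathbb R .$$

So each $z_j^\star=\tanh a_j$ lies in $\mathbb R(E)$. The equation $a=Wz^\star+Ux+b$ shows that each $a_j$, and hence each $u_i$, lies in $\mathbb R(x,E)$.

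The Jacobian of $u$ has rank $d$, because $x$ is an affine function of $u$. By Ax's theorem, $\mathbb R(x,E)$ has transcendence degree at least $d+l$. Its $d+l$ generators $x_1,\dots,x_d,E_1,\dots,E_l$ are therefore algebraically independent.

A relation $\sum_j\lambda_j\tanh a_j=h^Tx+h_0$ among the chosen units is thus an identity of rational functions in independent variables $x$ and $E$. Substituting $E_i=e^{t_i}$ gives

$$\sum_j\lambda_j\tanh\frac{k_j^Tt+\gamma_j}{2}=h^Tx+h_0\qquad\text{for all }t\in\mathbb R^l,\ x\in\mathbb R^d .$$

Hence $h=0$. The affine functions of $t$ on the left are nonconstant and pairwise distinct up to sign, so Sussmann's lemma gives $\lambda=0$ and $h_0=0$. ∎

**Necessity.** The sigmoid equals $(1+\tanh(t/2))/2$. An affine change of state therefore turns a sigmoid monDEQ into a tanh monDEQ with weights $W/4$ and $U/2$. This preserves symmetry, the hypotheses and (2), so we may assume $\sigma=\tanh$.

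Suppose a symmetric network with weights $\tilde W$, preactivations $\tilde a$ and output vector $\tilde c$ computes $c^Tz^\star$. Place the two networks side by side to form one monDEQ. Choose one representative from each class of nonconstant preactivations that agree up to sign. By Lemma 5, every preactivation and every unit output has a unique expansion in $1$, the $x_i$, and the outputs of the representatives.

The coefficient vector of $x$ in $a_i$ is row $i$ of $U$. So $a_1,\dots,a_n$ are nonconstant and pairwise distinct up to sign, and we may take them to be among the representatives.

Define $P_{ji}=\pm1$ if $\tilde a_j=\pm a_i$, and $P_{ji}=0$ otherwise. Then $P_{ji}$ is the coefficient of $z_i^\star$ in $\tanh\tilde a_j$. Comparing the outputs of the two networks gives $P^T\tilde c=c$, so no column of $P$ is zero. Each row has at most one nonzero entry. Hence $D=P^TP$ is diagonal with positive integer entries $p_i$.

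By the definition of $P$, we have $P^T\tilde a=Da$. Comparing the coefficients of $z_1^\star,\dots,z_n^\star$ on both sides gives

$$P^T\tilde WP=DW .$$

The left side is symmetric, which proves (2).

**Sufficiency.** Given (2), let $P$ be the 0–1 matrix that repeats coordinate $i$ exactly $p_i$ times, and let $D=P^TP$. Set

$$\tilde W=PWD^{-1}P^T,\qquad\tilde U=PU,\qquad\tilde b=Pb .$$

The matrix $\tilde W$ is symmetric because $DW$ is. Its nonzero eigenvalues are eigenvalues of $W$, and these have real part less than one, so $I-\tilde W\succ0$. Finally, $\tilde WP=PW$, so the equilibrium is $Pz^\star$. The output vector $PD^{-1}c$ then gives $c^Tz^\star$. ∎
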